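# Rounding Matrix-Valued Submodular Functions: Chernoff Bounds and Kadison–Singer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvey and Olver showed that pipage rounding obeys a Chernoff bound for real-valued submodular functions, and another for matrix-valued linear functions. We study the common generalization: matrix-valued set functions that are monotone and submodular in the Löwner order.

We first show that under pipage rounding such functions satisfy the lower-tail matrix Chernoff bound, with unchanged constants. Our main results remove the dependence on the dimension. If each element contributes trace at most $\epsilon$, then every fractional partition can be rounded so that each part has its expected value up to a spectral error of $O(\sqrt\epsilon)$, when those expected values have norm at most $1$. This extends the theorem of Marcus, Spielman and Srivastava from sums to submodular functions, at the optimal rate. Under an arbitrary matroid constraint we prove a one-sided version with error $O(\epsilon^{1/5})$. We give applications to unions of overlapping subgraphs and to cuts in matrix-weighted hypergraphs.

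## 1 Introduction

A rounding procedure is usually asked to respect a combinatorial constraint exactly while nearly preserving some other quantity. For a matroid constraint, the standard tools are pipage rounding and swap rounding [CCPV, CVZ]. Harvey and Olver [HO] observed that these procedures inherit any tail bound whose pessimistic estimator is concave along the directions $e_a-e_b$. They applied this principle to submodular functions and to sums of positive semidefinite matrices, using a different estimator for each.

Some quantities have both features. Suppose that we select sensors, each of which makes several linear measurements, and that a duplicated measurement is worthless. The resulting information matrix is matrix-valued and has diminishing returns. The same holds for the Laplacian of a union of overlapping subgraphs. How well can such a quantity be rounded?

Existing results do not answer this question. The matrix Chernoff bound [Tr] and its extension to weighted random matroid bases [Er] concern linear functions. Bounded-difference inequalities for matrices [PMT, AK] allow nonlinear functions, but they sum the worst-case effects of all elements, and for a submodular function that sum can be arbitrarily larger than the mean. All these bounds also lose a logarithm of the dimension.

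For linear functions, Marcus, Spielman and Srivastava [MSS] showed that some outcome avoids the logarithm. Their theorem has been extended to general marginals [AW, KLS], to summands of higher rank [Co, Br, Bo] and to strongly Rayleigh distributions [AO]. It has recently been made algorithmic [EJ, Ka]. These results again concern linear functions. We show that linearity can be relaxed to diminishing returns, both in the Chernoff bound and in the Kadison–Singer theorem.

### 1.1 Motivation and Results

Let $\mathbb S^n_+$ be the cone of $n\times n$ positive semidefinite matrices. Call $f:2^{[m]}\to\mathbb S^n_+$ **matrix-submodular** if

$$f(S+a)-f(S)\ \succeq\ f(T+a)-f(T)\ \succeq\ 0\qquad\text{whenever } S\subseteq T,\ a\notin T .$$

Equivalently, $v^{\mathsf T}fv$ is monotone and submodular for every vector $v$. The **width** of $f$ is the largest norm of a matrix $f(\{a\})-f(\emptyset)$, and its **trace width** is the largest trace of such a matrix. The multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each $a$ independently with probability $x_a$.

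**Theorem 1.1.** *Let $f$ be matrix-submodular with width at most $R$. Let $x$ lie in a matroid base polytope, and suppose $F(x)\succeq\mu I$. For $\delta\in(0,1)$, the base $S$ produced from $x$ by randomized pipage rounding satisfies*

$$\mathbb P\big[\lambda_{\min}(f(S))\le(1-\delta)\mu\big]\ \le\ n\left(\frac{e^{-\delta}}{(1-\delta)^{1-\delta}}\right)^{\mu/R}\ \le\ n\,e^{-\delta^2\mu/2R}.$$

*If the middle expression is less than $1$, then deterministic pipage rounding with an oracle for $F$ finds a base with $\lambda_{\min}(f(S))>(1-\delta)\mu$.*

For $n=1$ this is the submodular bound of [HO]. For linear $f$ it is Tropp's lower-tail bound.

Our main results have no dependence on $n$ or $m$. Throughout, $C$ is an absolute constant, and $\pm A\preceq B$ means $-B\preceq A\preceq B$.

**Theorem 1.2 (Submodular Kadison–Singer).** *Let $f_1,\dots,f_r$ be matrix-submodular functions on $[m]$ with trace width at most $\epsilon$. Let $x^1,\dots,x^r\in[0,1]^m$ sum to the all-ones vector. For every $\delta\in(0,1]$ there is a partition $S_1,\dots,S_r$ of $[m]$ such that*

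$$\pm\big(f_j(S_j)-F_j(x^j)\big)\ \preceq\ \delta\,F_j(x^j)+\frac{C\epsilon}{\delta}\,I\qquad\text{for all } j .$$

If $F_j(x^j)\preceq I$ and $\epsilon\le1$, taking $\delta=\sqrt\epsilon$ gives error $O(\sqrt\epsilon)$. This is optimal even for linear functions [We]. For $f_j(S)=\sum_{a\in S}v_av_a^{\mathsf T}$ we recover the partition theorem of [MSS], up to constants.

**Theorem 1.3.** *Let $f$ be matrix-submodular with trace width at most $\epsilon$, and let $x$ lie in the base polytope of a matroid. For every $\delta\in(0,1]$ there is a base $S$ with*

$$f(S)\ \succeq\ (1-\delta)F(x)-\frac{C\epsilon}{\delta^4}\,I .$$

*If the matroid is strongly base orderable, $\delta^4$ may be replaced by $\delta$.*

Thus if $F(x)\succeq I$, some base has $f(S)\succeq(1-O(\epsilon^{1/5}))F(x)$. For uniform, partition, laminar and transversal matroids the loss is $O(\sqrt\epsilon)$. We do not know whether that rate holds for all matroids. Theorems 1.2 and 1.3 are existence statements, and we do not claim efficient algorithms for them.

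Applying a linear theorem to a linear lower bound for $f$ does not give these results. Such a lower bound has value at most $\frac12f([m])$ at the center of the cube, whereas $F$ can be nearly $f([m])$ there.

### 1.2 Techniques

Each theorem uses its own pessimistic estimator.

* For Theorem 1.1 we evaluate $F$ at a slightly shrunken point and take a trace exponential. No exponential moment of $f$ is needed. A scalar inequality that compares a function at two different sampling rates appears in [AGP+].

* For Theorem 1.2 the difficulty is that the marginal matrix of an element depends on earlier decisions. We show that the polynomial method tolerates adaptively chosen increments, provided that *upper bounds* on them are fixed in advance. The obvious upper bounds are far too large. We therefore round slowly, in such a way that every coordinate is at least $2^{-j-1}$ during round $j$. Submodularity then supplies fixed upper bounds whose weighted sum telescopes to $O(F)$.

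* In a general matroid the available swaps also depend on earlier decisions. For Theorem 1.3 we shrink each coordinate by an adaptive amount and show that the resulting optimization problem has an integral minimizer. The nonlinear term in its Hessian has a favorable sign on swap directions, and we prove that the feasible directions are close enough to swaps.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of real symmetric matrices, $\chi(S)$ the characteristic vector of $S$, and $\mathbf 1$ the all-ones vector. The second elementary symmetric function of the eigenvalues of $A$ is $e_2(A)$. Derivatives of a multilinear extension with respect to elements are written as subscripts, as in $F_a$ and $F_{ab}$.

If $f$ is matrix-submodular, then on $[0,1]^m$

$$0\preceq F_a\preceq f(\{a\})-f(\emptyset),\qquad F_{aa}=0,\qquad F_{ab}\preceq0 .\tag{1}$$

So $F$ is nondecreasing, each $F_a$ is nonincreasing, and $F$ is concave along rays from the origin. In particular,

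$$F(sx)\succeq sF(x)\qquad\text{for } s\in[0,1].\tag{2}$$

A matroid is *strongly base orderable* if, for any two bases $B$ and $B'$, the sets $B\setminus B'$ and $B'\setminus B$ can be matched so that exchanging any collection of matched pairs gives a base.

## 3 Pessimistic Estimators for Matrix-Submodular Functions

We begin with the Chernoff bound. We then treat the point $\frac12\mathbf 1$, first with fixed pairs and then in a general matroid. Finally we reduce arbitrary points to that case.

### 3.1 Matrix Chernoff bound

A function $g$ is *concave under swaps* if it is concave along every direction $e_a-e_b$. For such $g$, randomized pipage rounding from $x$ outputs a base with $\mathbb E\,g(\chi(S))\le g(x)$. Deterministic pipage rounding, given an oracle for $g$, outputs a base with $g(\chi(S))\le g(x)$. Both run in polynomial time [HO, §3.1].

For $\theta>0$ define

$$\phi(s)=-\frac1\theta\ln\big(1-(1-e^{-\theta})s\big),\qquad g_\theta(x)=\operatorname{tr}\exp\big(-\theta F(\phi(x))\big),$$

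where $\phi$ acts on each coordinate. The following lemma is proven in Appendix A.

**Lemma 3.1.** *If $f$ is matrix-submodular with width at most $1$, then $g_\theta$ is concave under swaps.*

*Proof of Theorem 1.1.* Scale so that $R=1$, and put $\theta=-\ln(1-\delta)$. The function $\phi$ fixes $0$ and $1$, and $\phi(s)\ge\delta s/\theta$. Since $\delta\le\theta$, (2) gives $\theta F(\phi(x))\succeq\delta F(x)$. Hence $g_\theta(x)\le ne^{-\delta\mu}$.

If $\lambda_{\min}(f(S))\le(1-\delta)\mu$, then $g_\theta(\chi(S))\ge(1-\delta)^{(1-\delta)\mu}$. Lemma 3.1 now gives the deterministic statement, and together with Markov's inequality it gives the randomized one. ∎

**Remark.** Monotonicity cannot be dropped. With $\sigma=2\chi(S)-\mathbf 1$, let

$$f(S)=\sqrt m\,I_{m+1}+\begin{pmatrix}0&\sigma^{\mathsf T}\\ \sigma&0\end{pmatrix}.$$

This function is affine and positive semidefinite, its marginals have norm $2$, and $F(\frac12\mathbf 1)=\sqrt m\,I$. Yet every $f(S)$ is singular.

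### 3.2 Rounding fixed pairs

Fix $A_1,\dots,A_k\in\mathbb S^n_+$ and $v_1,\dots,v_k>0$, and consider the following game. At step $s$ an adversary, who has seen all earlier moves, presents a matrix $D_s$ and numbers $\ell_s<0<u_s$ with

$$\pm D_s\preceq A_s\qquad\text{and}\qquad|\ell_s|\,u_s\le v_s .$$

The player must then choose $\xi_s\in\{\ell_s,u_s\}$.

**Lemma 3.2.** *Let $\beta>0$ satisfy $\beta\ge2\sqrt{v_s}\operatorname{tr}A_s$ for all $s$. Then the player can ensure that*

$$\pm\sum_s\xi_sD_s\ \preceq\ \beta I+\frac4\beta\sum_sv_s\operatorname{tr}(A_s)A_s .$$

The proof is in Appendix B. When $D_s=A_s$ and nothing is adaptive, this is essentially the theorem of Kyng, Luh and Song [KLS], in Bownik's higher-rank form [Bo]. Adaptivity is what allows us to handle nonlinear functions.

**Proposition 3.3.** *Let $h$ be matrix-submodular with trace width at most $\epsilon$ and multilinear extension $H$. Suppose its ground set is partitioned into pairs $\{a,a'\}$. For $\delta\in(0,1]$, let*

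$$M=\delta H(\tfrac12\mathbf 1)+\frac{16\epsilon}{\delta}I .$$

*There is a set $S$ containing exactly one element of each pair such that $h(S)\succeq H(\frac12\mathbf 1)-M$. If $H_{aa'}\equiv0$ for every pair, the same set also satisfies $h(S)\preceq H(\frac12\mathbf 1)+M$.*

*Proof.* Let $p_j=2^{-j-1}$. Start at $y=\frac12\mathbf 1$ and run rounds $j=1,\dots,J$. In round $j$ we visit each pair once. We replace $y$ by $y+\xi(e_a-e_{a'})$, where $\xi$ is one of the two values that put $y_a$ in $\{p_j,1-p_j\}$.

Before this move, $y_a\in\{p_{j-1},1-p_{j-1}\}$. So the two options for $\xi$ have opposite signs, one has absolute value $p_j$, and the other has absolute value at most $1$. The move changes $H(y)$ by

$$\xi D-\xi^2H_{aa'}(y),\qquad\text{where } D=H_a(y)-H_{a'}(y).\tag{3}$$

The term $-\xi^2H_{aa'}(y)$ is positive semidefinite, and it vanishes under the additional hypothesis.

Throughout round $j$ we have $y\ge p_j\mathbf 1$. By (1),

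$$\pm D\ \preceq\ A:=H_a(p_j\mathbf 1)+H_{a'}(p_j\mathbf 1).$$

The matrix $A$ does not depend on earlier choices, and $\operatorname{tr}A\le2\epsilon$. We are therefore playing the game above with $v=p_j\le\frac14$.

The derivative of $s\mapsto H(s\mathbf 1)$ is $\sum_bH_b(s\mathbf 1)$, which is nonincreasing in $s$. Summing over all moves,

$$\sum vA\ =\ \sum_{j=1}^Jp_j\sum_bH_b(p_j\mathbf 1)\ \preceq\ 2\sum_{j=1}^J\big(H(p_j\mathbf 1)-H(p_{j+1}\mathbf 1)\big)\ \preceq\ 2H(\tfrac12\mathbf 1).$$

Lemma 3.2 with $\beta=16\epsilon/\delta$ gives a play with $\pm\sum\xi D\preceq M$. By (3), its final point $y$ satisfies the required inequalities with $H(y)$ in place of $h(S)$.

In every coordinate, this point is within $p_J$ of $\chi(S)$ for some set $S$ with one element from each pair. One such set occurs for infinitely many $J$. Let $J\to\infty$ along those values. ∎

### 3.3 Rounding in a general matroid

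**Proposition 3.4.** *Let $h$ be matrix-submodular with trace width at most $\epsilon$. Suppose that $\frac12\mathbf 1$ lies in the base polytope of a matroid on the same ground set. For every $\delta\in(0,\frac12]$ there is a base $S$ with*

$$h(S)\ \succeq\ (1-3\delta)H(\tfrac12\mathbf 1)-\frac{1600\,\epsilon}{\delta^4}I .$$

The proof is in Appendix C.

### 3.4 Merging bases

We merge bases two at a time as in swap rounding [CVZ], removing one binary digit of precision per stage as in [LSV].

*Proof of Theorem 1.3.* Since $F$ is continuous and there are finitely many bases, it suffices to treat a dense set of points. So assume that $x=x^{(k)}$ is an average of $2^k$ bases.

Suppose $x^{(j+1)}$ is an average of $2^{j+1}$ bases, listed as $B_i,B_i'$ for $i\le2^j$. Let $V$ be the disjoint union of the sets $B_i\triangle B_i'$. For $T=\bigsqcup_iT_i\subseteq V$ define

$$h(T)=F\Big(2^{-j}\sum_i\chi\big((B_i\cap B_i')\cup T_i\big)\Big).$$

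By (1), $h$ is matrix-submodular with trace width at most $2^{-j}\epsilon$. Each element of $V$ affects a single coordinate of $F$. Hence $H$ is the composition of $F$ with the same affine map, and $H(\frac12\mathbf 1)=F(x^{(j+1)})$.

Equip $B_i\triangle B_i'$ with the minor obtained by restricting to $B_i\cup B_i'$ and contracting $B_i\cap B_i'$. Equip $V$ with the direct sum of these minors. Its base polytope contains $\frac12\mathbf 1$. For each of its bases $T$, we have $h(T)=F(x^{(j)})$ for an average $x^{(j)}$ of $2^j$ bases of the original matroid.

Let $\delta_j=\delta/(4(j+1)^2)$. Proposition 3.4, with parameter $\delta_j/3$, gives a choice of $x^{(j)}$ with

$$F(x^{(j)})\ \succeq\ (1-\delta_j)F(x^{(j+1)})-O\big(2^{-j}\epsilon/\delta_j^4\big)I .$$

We have $\sum_j\delta_j\le\delta/2$ and $\sum_j2^{-j}/\delta_j^4=O(\delta^{-4})$. So the base $x^{(0)}$ satisfies the claimed bound.

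If the matroid is strongly base orderable, pair the elements of each $B_i\triangle B_i'$ by the exchange matching and use Proposition 3.3 instead. This replaces $\delta_j^4$ by $\delta_j$. ∎

*Proof of Theorem 1.2.* Partitions of $[m]$ into $r$ labeled parts are the bases of a partition matroid on $[m]\times[r]$. The block-diagonal function $f=\bigoplus_jf_j(S_j)$ is matrix-submodular with trace width at most $\epsilon$.

Run the preceding argument, pairing the two labels that $B_i$ and $B_i'$ give to the same element of $[m]$. Paired elements affect different blocks, so $H_{aa'}\equiv0$. Proposition 3.3 therefore gives two-sided bounds at every stage. These compose as before, since $\prod_j(1+\delta_j)\le e^{\delta/2}\le1+\delta$. ∎

## 4 Applications

In this section we assume $\epsilon\le1$.

### 4.1 Unions of overlapping subgraphs

Let $G$ be a connected graph on $n$ vertices with Laplacian $L_G$ and effective resistances $R_e$. Let $E_1,\dots,E_m$ be sets of edges, possibly overlapping, with $\sum_{e\in E_a}R_e\le\epsilon$ for each $a$. Write $L(S)$ for the Laplacian of $\bigcup_{a\in S}E_a$, with each edge counted once.

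**Corollary 4.1.**

1. *If every edge lies in at least $k$ of the sets, then for every $r$ there is a partition $S_1,\dots,S_r$ of $[m]$ with $L(S_j)\succeq\big(1-e^{-k/r}-O(\sqrt\epsilon)\big)L_G$ for all $j$.*
2. *Suppose $x$ lies in a matroid base polytope and $\sum_{a:\,e\in E_a}x_a\ge c$ for every edge $e$. Then some base has $L(S)\succeq\big(1-e^{-c}-O(\epsilon^{1/5})\big)L_G$. With error $O(\sqrt{\epsilon\log n})$ instead, such a base can be found in deterministic polynomial time.*

*Proof.* On the image of $L_G$, let $f(S)=L_G^{-1/2}L(S)L_G^{-1/2}$. This is matrix-submodular with trace width at most $\epsilon$. If every edge has fractional coverage at least $c$, then independent rounding covers each edge with probability at least $1-e^{-c}$. So $F(x)\succeq(1-e^{-c})I$. Now apply Theorems 1.2, 1.3 and 1.1, noting for the last that $F$ has an explicit formula. ∎

### 4.2 Cuts in matrix-weighted hypergraphs

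**Corollary 4.2.** *Give each edge $e$ of a $k$-uniform hypergraph a weight $A_e\succeq0$. Suppose that $\sum_eA_e=I$ and that $\sum_{e\ni a}\operatorname{tr}A_e\le\epsilon$ for every vertex $a$. Then the vertices can be partitioned into $S_1,S_2$ so that*

$$\Big\|\sum_{e\subseteq S_j}A_e-2^{-k}I\Big\|=O(\sqrt\epsilon)\qquad\text{for } j=1,2,$$

*with an implied constant independent of $k$.*

For graphs, this says that the edges of some cut have total weight within $O(\sqrt\epsilon)$ of $\frac12I$.

*Proof.* Apply Theorem 1.2 to $f(S)=\sum_{e\cap S\ne\emptyset}A_e$. We have $F(\frac12\mathbf 1)=(1-2^{-k})I$. The edges inside one part have total weight $I$ minus the value of $f$ on the other part. ∎

## Appendix A. Proof of concavity under swaps

We use a trace inequality from the commutative proof of the Lieb variant in [HO], and include a short derivation.

**Claim A.1.** *Let $M=\operatorname{diag}(m_1,\dots,m_n)\succ0$ and $X,Y\succeq0$. Let $\mathrm{LM}$ denote the logarithmic mean. Then*

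$$\sum_{i,j}\mathrm{LM}(m_i,m_j)(X_{ij}-Y_{ij})^2\ \le\ \operatorname{tr}M(X^2+Y^2).$$

*Proof.* Let $\alpha_{ij}$ and $\gamma_{ij}$ be the arithmetic and geometric means of $m_i$ and $m_j$. By [Ca], $\mathrm{LM}(m_i,m_j)\le\gamma_{ij}+\frac12(\alpha_{ij}-\gamma_{ij})$. Since $\operatorname{tr}M^{1/2}XM^{1/2}Y\ge0$,

$$\sum\gamma_{ij}(X_{ij}-Y_{ij})^2\le\sum\gamma_{ij}(X_{ij}^2+Y_{ij}^2).$$

Also $\alpha_{ij}\ge\gamma_{ij}$ and $\frac12(X_{ij}-Y_{ij})^2\le X_{ij}^2+Y_{ij}^2$. So the left side of the claim is at most $\sum\alpha_{ij}(X_{ij}^2+Y_{ij}^2)$, which equals the right side. ∎

*Proof of Lemma 3.1.* Fix $a\ne b$ and let $\Theta(z)=-\theta F\big(\phi(x+z(e_a-e_b))\big)$. Put $X=\theta\phi'(x_a)F_a$ and $Y=\theta\phi'(x_b)F_b$, with derivatives of $F$ evaluated at $\phi(x)$. Then $X,Y\succeq0$ and $\Theta'(0)=Y-X$.

The function $\phi$ satisfies $\phi''=\theta(\phi')^2$. Using $F_{ab}\preceq0$, and then $F_a^2\preceq F_a$ and $F_b^2\preceq F_b$, we get

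$$\Theta''(0)\ \preceq\ -\theta^2\phi'(x_a)^2F_a-\theta^2\phi'(x_b)^2F_b\ \preceq\ -(X^2+Y^2).$$

In an eigenbasis of $M=e^{\Theta(0)}$, the second derivative of $\operatorname{tr}e^{\Theta(z)}$ at $0$ is

$$\operatorname{tr}M\Theta''(0)+\sum_{i,j}\mathrm{LM}(m_i,m_j)\,\Theta'(0)_{ij}^2 .$$

This is nonpositive by Claim A.1. ∎

## Appendix B. Proof of Lemma 3.2

Multiply $A_s$ and $D_s$ by $\sqrt{v_s}$, and divide $\ell_s$ and $u_s$ by it. Then replace $A_s$ by $A_s\oplus A_s$ and $D_s$ by $D_s\oplus(-D_s)$. It now suffices to show the following. If $\operatorname{tr}A_s\le\beta$ and $|\ell_s|u_s\le1$ for all $s$, the player can ensure that

$$Y_0+\sum_s\xi_sD_s\succ0,\qquad\text{where } Y_0=\beta I+\frac2\beta\sum_s\operatorname{tr}(A_s)A_s .$$

We continue to write $n$ for the dimension. Let $\partial_A$ denote the derivative in direction $A$. Using the operator from [AO, KLS], define polynomials on $\mathbb S^n$ and associated regions by

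$$q_k=\det,\qquad q_{s-1}=\big(1-\tfrac12\partial_{A_s}^2\big)q_s,\qquad\mathcal K_s=\{Y:\ q_s(Y+tI)>0\ \text{ for all } t\ge0\}.$$

Each $q_s(Y+tI)$ is monic of degree $n$ in $t$, and $\mathcal K_k$ is the positive definite cone. We will show that the player can always move from $\mathcal K_{s-1}$ into $\mathcal K_s$ (Claim B.2), and that $Y_0\in\mathcal K_0$ (Claim B.3). Together these prove the lemma.

**Claim B.1.** *Let $Y\in\mathcal K_s$ and $A,B\in\mathbb S^n$. There are $\tilde A,\tilde B\in\mathbb S^n$ such that, for all real $z$ and $w$:*

1. *$q_s(Y+zA+wB)=q_s(Y)\det(I+z\tilde A+w\tilde B)$;*
2. *if $zA+wB\succeq0$, then $z\tilde A+w\tilde B\succeq0$;*
3. *if $I+z\tilde A+w\tilde B\succ0$, then $Y+zA+wB\in\mathcal K_s$.*

*Proof.* Consider the homogeneous polynomial

$$Q(X,\tau)=\prod_{i>s}\big(1-\tfrac{\tau^2}2\partial_{A_i}^2\big)\det X .$$

For fixed $X\in\mathbb S^n$, the polynomial $\det(X+tI+\sum_iz_iA_i)$ is real stable in $(t,z)$. Stability is preserved by the operators $1+c\,\partial_{z_i}$ for real $c$, and by setting $z_i=0$ when the result is nonzero [Wa]. Hence $Q(X+tI,\tau)$ is real-rooted in $t$ for every real $\tau$. That is, $Q$ is hyperbolic in direction $(I,0)$.

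Let $\Gamma$ be its open hyperbolicity cone. Then $\mathcal K_s=\{X:(X,1)\in\Gamma\}$, and $(X,0)\in\overline\Gamma$ whenever $X\succeq0$. By Gårding's theorem [Ga], $Q$ is hyperbolic in direction $(Y,1)$ with the same cone.

The Helton–Vinnikov theorem [HV, LPR] states that a real ternary form of degree $n$ that is hyperbolic in direction $(1,0,0)$, and equals $1$ there, has the form $\det(tI+z\tilde A+w\tilde B)$ with $\tilde A,\tilde B\in\mathbb S^n$. Apply it to $Q(tY+zA+wB,\,t)/Q(Y,1)$. The point $(tY+zA+wB,\,t)$ then lies in $\Gamma$ exactly when $tI+z\tilde A+w\tilde B\succ0$, and in $\overline\Gamma$ exactly when this matrix is positive semidefinite. Taking $t=1$ and $t=0$ gives the claim. ∎

Taking $A=A_s$ in Claim B.1, we have $\tilde A\succeq0$ and

$$q_{s-1}(Y)=q_s(Y)\big(1-e_2(\tilde A)\big)\le q_s(Y)\qquad\text{for } Y\in\mathcal K_s.\tag{4}$$

**Claim B.2.** *If $Y\in\mathcal K_{s-1}$, then $Y+\ell_sD_s$ or $Y+u_sD_s$ lies in $\mathcal K_s$.*

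*Proof.* First, $Y\in\mathcal K_s$. Otherwise the largest root $t^*$ of $q_s(Y+tI)$ is nonnegative. Applying (4) at $Y+tI$ and letting $t\downarrow t^*$ gives $q_{s-1}(Y+t^*I)\le0$, a contradiction.

Apply Claim B.1 to $A_s$ and $D_s$. We obtain $\pm\tilde D\preceq\tilde A$, and (4) gives $e_2(\tilde A)<1$.

Suppose both moves fail. Then $\tilde D$ has one eigenvalue at least $1/|\ell_s|$ and another at most $-1/u_s$. Let $D'$ and $A'$ be the compressions of $\tilde D$ and $\tilde A$ to the span of the two eigenvectors. Since $\pm D'\preceq A'$, and $e_2$ is the sum of the $2\times2$ principal minors,

$$1\le\frac1{|\ell_s|u_s}\le|\det D'|\le\det A'\le e_2(\tilde A)<1 .$$

This is a contradiction. ∎

The last step is a barrier argument in the style of [MSS, AO].

**Claim B.3.** *$Y_0\in\mathcal K_0$.*

*Proof.* Let $\alpha_s=\operatorname{tr}(A_s)/\beta\le1$. Put $Y_k=\beta I$ and $Y_{s-1}=Y_s+2\alpha_sA_s$, which agrees with the definition of $Y_0$. We show by downward induction that

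$$Y_s\in\mathcal K_s\qquad\text{and}\qquad\frac{\partial_Bq_s(Y_s)}{q_s(Y_s)}\le\frac{\operatorname{tr}B}\beta\quad\text{for all } B\succeq0 .$$

This is clear for $s=k$. Assume it for $s$, write $\alpha=\alpha_s$, and apply Claim B.1 at $Y_s$ to $A_s$ and some $B\succeq0$. We may take $\tilde A=\operatorname{diag}(\lambda_i)$. The inductive hypothesis gives $\sum_i\lambda_i\le\alpha$ and $\operatorname{tr}\tilde B\le\operatorname{tr}(B)/\beta$.

For $w\ge0$, let $X=I+2\alpha\tilde A+w\tilde B\succeq I$ and $\hat A=X^{-1/2}\tilde AX^{-1/2}$. Then $\operatorname{tr}\hat A\le\alpha\le1$, so $e_2(\hat A)\le\frac12$. Therefore

$$q_{s-1}(Y_{s-1}+wB)=q_s(Y_s)\det(X)\big(1-e_2(\hat A)\big)>0 .$$

Taking $B=I$ shows that $Y_{s-1}\in\mathcal K_{s-1}$.

For the derivative bound, put $\hat\lambda_i=\lambda_i/(1+2\alpha\lambda_i)$, and let $\hat\lambda_{-i}$ be this vector with entry $i$ removed. Expanding the determinant to first order in $w$ gives

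$$\frac{\partial_Bq_{s-1}(Y_{s-1})}{q_{s-1}(Y_{s-1})}=\sum_i\frac{\tilde B_{ii}}{1+2\alpha\lambda_i}\cdot\frac{1-e_2(\hat\lambda_{-i})}{1-e_2(\hat\lambda)} .$$

We have $e_2(\hat\lambda)-e_2(\hat\lambda_{-i})\le\alpha\lambda_i$ and $e_2(\hat\lambda)\le\frac12$. So the last fraction is at most $1+2\alpha\lambda_i$, and the sum is at most $\operatorname{tr}\tilde B\le\operatorname{tr}(B)/\beta$. ∎

## Appendix C. Proof of Proposition 3.4

We give each fractional coordinate a concave reserve, and then find either a coordinate that can be rounded for free or a direction of negative curvature. This strategy is inspired by the recent algorithmic proofs of Kadison–Singer [EJ, Ka]. The new difficulty is the quadratic form $\mathcal N$ below, which vanishes for linear functions.

Let $V$ be the ground set and let $A_a=h(\{a\})-h(\emptyset)$. We may assume that $H_a\succ0$ everywhere. Indeed, we can add $\gamma|S|I$ to $h(S)$, increase $\epsilon$ by $n\gamma$, and let $\gamma\downarrow0$ at the end.

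### C.1 Smoothing

We average $H$ along rays, as in non-oblivious local search [FW]. With $\lambda=1/\delta$, let

$$G(y)=\int_0^1\lambda s^{\lambda-1}H(sy)\,ds .$$

Then $G$ is multi-affine. By (1) and (2),

$$(1-\delta)H\preceq G\preceq H,\qquad0\prec G_a\preceq A_a,\qquad G_{ab}\preceq0 .$$

Since $G_a(y)=\int_0^1\lambda s^\lambda H_a(sy)\,ds$, integration by parts gives

$$-\sum_by_bG_{ab}(y)=-\int_0^1\lambda s^{\lambda+1}\frac{d}{ds}H_a(sy)\,ds\ \preceq\ (\lambda+1)G_a(y).\tag{5}$$

### C.2 The estimator

Set

$$\kappa=1600/\delta^3,\qquad L=G\big((\tfrac12-\delta)\mathbf 1\big),\qquad\psi(s)=\sqrt{s(1-s)} .$$

For $y\in[0,1]^V$ and $t\in\mathbb R$ with $G(y)-L+tI\succ0$, define

$$Z=(G(y)-L+tI)^{-1},\qquad w_a=\delta+\kappa\operatorname{tr}(A_aZ),\qquad x_a=y_a+\psi(y_a)w_a .$$

Call $(y,t)$ *feasible* if $x(T)\le\operatorname{rank}(T)$ for every $T\subseteq V$, where $x(T)=\sum_{a\in T}x_a$. Fix $\eta>0$ and minimize $t+\eta\operatorname{tr}Z$ over feasible pairs.

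The pair $y=(\frac12-\delta)\mathbf 1$, $t=t_0:=\kappa\epsilon/\delta$ is feasible, because there $w_a\le2\delta$ and so $x\le\frac12\mathbf 1$. Since $t$ is bounded below, the sublevel sets of the objective are compact. Among all minimizers, choose one with the largest $\sum_ay_a$.

**Claim C.1.** *The chosen $y$ is integral.*

This claim implies the proposition. If $y=\chi(S)$, then $x=y$, so $S$ is independent. Moreover $t\le t_0+\eta n/t_0$, and

$$h(S)\succeq G(y)\succ L-tI\succeq(1-3\delta)H(\tfrac12\mathbf 1)-tI .$$

Extend $S$ to a base and let $\eta\downarrow0$, using the fact that there are finitely many bases.

To prove the claim, suppose that the set $\mathcal F$ of fractional coordinates of $y$ has size $\nu>0$. From now on all element indices range over $\mathcal F$. We write $\psi_a$, $\psi_a'$ and $\psi_a''$ for the values at $y_a$.

### C.3 First-order conditions

Raising $y_a$ decreases $Z$ in the Löwner order. So it increases neither the objective nor any other coordinate of $x$. The choice of $y$ then has two consequences for $a\in\mathcal F$.

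* We have $0<x_a<1$. If $x_a=1$, we could raise $y_a$ to $1$.
* Some tight rank constraint contains $a$. Otherwise we could raise $y_a$ slightly.

Partition $\mathcal F$ into *classes*, putting two elements together when they lie in the same tight sets. Tight sets are closed under union and intersection, so each class is the fractional part of a difference of two nested tight sets. The sum of $x$ over a class is therefore an integer. In particular, **each class has at least two elements**.

Let $d_a=1+\psi_a'w_a$, and recall that $\psi_a'=(1-2y_a)/(2\psi_a)$. The inequality $x_a<1$ says that $\psi_aw_a<1-y_a$, or equivalently $y_aw_a/\psi_a<1$. Hence

$$\psi_aw_a<1\qquad\text{and}\qquad d_a>\frac{w_a}{2\psi_a}>0 .\tag{6}$$

Fix the integral coordinates. Our point is a local minimizer subject to one constraint per class, namely that the sum of $x$ over the class does not exceed its current value. This is because all nearby points satisfying these constraints are feasible.

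Every $x_a$ has a strictly negative derivative in $t$, so the Mangasarian–Fromovitz condition holds. Thus there are multipliers $\rho_a\ge0$, constant on classes, for which

$$\Lambda=t+\eta\operatorname{tr}Z+\sum_a\rho_ax_a$$

is stationary. Define

$$U=\eta I+\kappa\sum_a\rho_a\psi_aA_a,\qquad W=ZUZ\succ0,\qquad g_a=\operatorname{tr}(WG_a)>0 .$$

Stationarity in $y_a$ says that $g_a=\rho_ad_a$. In particular $\rho_a>0$.

Let $J_{ba}=\partial x_b/\partial y_a$. The off-diagonal entries of $J$ are nonpositive, and stationarity gives $\sum_b\rho_bJ_{ba}=\eta\operatorname{tr}(Z^2G_a)>0$. So $\operatorname{diag}(\rho)J$ is strictly diagonally dominant by columns, and $J$ is invertible.

The constraint gradients are therefore linearly independent, and the second-order necessary condition applies [NW, Ch. 12]. It says that the Hessian of $\Lambda$ in $y$ is positive semidefinite on

$$\mathcal T=\{k\in\mathbb R^{\mathcal F}:\ Jk\text{ sums to zero on each class}\}.$$

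There are at most $\nu/2$ classes, so $\dim\mathcal T\ge\nu/2$. We will show that the Hessian has negative trace on $\mathcal T$.

### C.4 The Hessian

Let dots denote derivatives along a direction $k\in\mathbb R^{\mathcal F}$. Put $K=\sum_ak_aG_a$ and define

$$\mathcal A(k)=\operatorname{tr}(WKZK),\qquad\mathcal N(k)=\sum_{a,b}N_{ab}k_ak_b,\qquad N_{ab}=-\operatorname{tr}(WG_{ab}).$$

The form $\mathcal A$ is positive semidefinite. The matrix $N$ has nonnegative entries and zero diagonal. Equip $\mathbb R^{\mathcal F}$ with the Euclidean norm

$$\|k\|^2=\sum_a\omega_ak_a^2,\qquad\omega_a=-\rho_a\psi_a''w_a=\frac{\rho_aw_a}{4\psi_a^3}.$$

Projections, traces of forms and Frobenius norms on $\mathbb R^{\mathcal F}$ refer to this norm.

We have $\dot Z=-ZKZ$ and $\ddot Z=2ZKZKZ-Z\ddot GZ$. Therefore

$$\ddot\Lambda=-\|k\|^2+2\sum_a\rho_a\psi_a'k_a\dot w_a+2\mathcal A(k)+\mathcal N(k).$$

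By Cauchy–Schwarz, $\operatorname{tr}(A_aZKZ)^2\le\operatorname{tr}(A_aZ)\operatorname{tr}(A_aZKZKZ)$. Since $\kappa\operatorname{tr}(A_aZ)\le w_a$, summing gives

$$\sum_a\rho_a\psi_a\frac{\dot w_a^2}{w_a}\ \le\ \operatorname{tr}(UZKZKZ)=\mathcal A(k).\tag{7}$$

Also $|2\psi_a'|\le1/\psi_a$, so $2\rho_a\psi_a'k_a\dot w_a\le\frac12\omega_ak_a^2+2\rho_a\psi_a\dot w_a^2/w_a$. We conclude that

$$\ddot\Lambda\ \le\ -\tfrac12\|k\|^2+4\mathcal A(k)+\mathcal N(k).\tag{8}$$

**Claim C.2.** *$\operatorname{tr}\mathcal A\le2\nu/\kappa$ and $\|\mathcal N\|_F^2\le16\nu/\delta^3$.*

*Proof.* From $g_a=\rho_ad_a$ we get $g_a/\omega_a\le4\psi_a^3/w_a+2\psi_a^2$. Using $\psi_a\le\frac12$, $w_a\ge\delta$, $\delta\le\frac12$ and (6), this gives

$$\frac{w_ag_a}{\omega_a}\le2\qquad\text{and}\qquad\frac{g_a}{\omega_a}\le\frac{3y_a(1-y_a)}\delta .\tag{9}$$

Now $G_aZG_a\preceq\operatorname{tr}(ZG_a)G_a\preceq(w_a/\kappa)G_a$. Hence

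$$\operatorname{tr}\mathcal A=\sum_a\frac{\operatorname{tr}(WG_aZG_a)}{\omega_a}\le\sum_a\frac{w_ag_a}{\kappa\,\omega_a}\le\frac{2\nu}\kappa .$$

The matrix $G_b$ remains positive semidefinite when $y_a$ is raised to $1$, so $N_{ab}\le g_b/(1-y_a)$. By (5), $\sum_bN_{ab}y_b\le(\lambda+1)g_a$. Applying the second inequality of (9) twice,

$$\|\mathcal N\|_F^2=\sum_{a,b}\frac{N_{ab}^2}{\omega_a\omega_b}\le\frac3\delta\sum_a\frac{\sum_bN_{ab}y_b}{(1-y_a)\omega_a}\le\frac{9(\lambda+1)\nu}{\delta^2}\le\frac{16\nu}{\delta^3}.\qquad∎$$

### C.5 Comparison with swaps

Consider the space spanned by rescaled swaps within classes,

$$\mathcal S=\{k:\ (d_ak_a)_a\text{ sums to zero on each class}\}.$$

Since $J$ is invertible, $\dim\mathcal S=\dim\mathcal T$. Let $\Pi_{\mathcal S}$ and $\Pi_{\mathcal T}$ be the orthogonal projections onto these spaces.

In the orthonormal basis $e_a/\sqrt{\omega_a}$, the matrix of $I-\Pi_{\mathcal S}$ is a sum of outer products of nonnegative vectors, one for each class. So $\Pi_{\mathcal S}$ has nonpositive off-diagonal entries, and

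$$\operatorname{tr}(\Pi_{\mathcal S}\mathcal N)\le0 .\tag{10}$$

Next we show that $\mathcal T$ is close to $\mathcal S$. We have $(Jk)_a=d_ak_a+\psi_a\dot w_a$. Thus if $k\in\mathcal T$, adding the vector $(\psi_a\dot w_a/d_a)_a$ to $k$ gives a point of $\mathcal S$. By (6) and (7),

$$\operatorname{dist}(k,\mathcal S)^2\le\sum_a\omega_a\frac{\psi_a^2\dot w_a^2}{d_a^2}\le\sum_a\rho_a\psi_a\frac{\dot w_a^2}{w_a}\le\mathcal A(k).$$

Sum this over an orthonormal basis of $\mathcal T$. Because the two spaces have equal dimension,

$$\|\Pi_{\mathcal T}-\Pi_{\mathcal S}\|_F^2=2\|(I-\Pi_{\mathcal S})\Pi_{\mathcal T}\|_F^2\le2\operatorname{tr}\mathcal A\le\frac{4\nu}\kappa .$$

Together with (10), Claim C.2 and Cauchy–Schwarz, this yields

$$\operatorname{tr}(\Pi_{\mathcal T}\mathcal N)\le\sqrt{\frac{4\nu}\kappa}\sqrt{\frac{16\nu}{\delta^3}}=\frac\nu5 .$$

By (8), the trace of the Hessian on $\mathcal T$ is at most

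$$-\frac\nu4+\frac{8\nu}\kappa+\frac\nu5<0 .$$

This contradicts the second-order condition. Hence $\nu=0$, which proves Claim C.1 and Proposition 3.4. ∎
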